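# Two-Sided Pointwise Bounds for Finite Element Approximations of Unilateral Contact Problems in Elasticity

Claude

*Autonomous unpublished manuscript*

**Summary:** We consider frictionless contact of a homogeneous, isotropic, linearly elastic polygon or polyhedron with a rigid obstacle. The zone of possible contact lies in the interior of a flat face. For linear finite elements on sufficiently fine meshes which are quasi-uniform near this zone, we prove a weak maximum principle for the normal displacement. Its constant is independent of the mesh and of the active set, and no sign condition on the stiffness matrix is required. As a consequence, every nonnegative trial pressure yields a pointwise inclusion of the discrete solution on the contact zone. For smooth data and contact away from the rim of the zone, we obtain maximum norm errors $O(h^{3/2})$ for the normal displacement and $O(h^{1/2})$ for the contact pressure, provided the mesh resolves the edge and corner singularities of the body. Nothing is assumed about the shape of the contact set.

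**AMS 2020 Subject Classification:** Primary: 65 K 15, Secondary: 65 N 30, 74 M 15

## 0. Introduction

Pointwise information on discrete unilateral problems is usually obtained by comparison. HOPPE [12] encloses the solution between the iterates of two active set schemes, one of them due to KIRSTEN and TICHATSCHKE [16]. His proofs rest on the T-monotonicity of the discrete operator, which for a matrix means that no off-diagonal entry is positive. The same condition underlies the maximum norm error estimates of BAIOCCHI [4] and NITSCHE [20] for the obstacle problem.

The original unilateral problem, SIGNORINI's problem of an elastic body touching a rigid obstacle, is not covered by this theory, although active set schemes are standard solvers for it [13]. Here the difficulty is not caused by the mesh. The LAMÉ system has no comparison principle, and a body which is lifted at one place may act as a lever and descend at another.

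For this problem the optimal energy error $O(h)$ is known without hypotheses on the contact set (DROUET and HILD [11]). Inverse inequalities turn it into a pointwise error $O(h|\log h|^{1/2})$ in the plane and $O(h^{1/2})$ in space, and give no pointwise convergence of the contact pressure. Finer a priori estimates have been proved for the scalar model problem, in trace norms [24] and, in two dimensions, in the maximum norm [7]. For plane elasticity, pointwise a posteriori estimators are studied in [15]. We know of no sharp a priori maximum norm estimate for elastic contact.

In this paper we establish a substitute for T-monotonicity. The body is homogeneous and isotropic, there is no friction, and the zone of possible contact lies in the interior of a flat face. We use linear elements on a mesh which is quasi-uniform of small size $h$ near this zone and arbitrary elsewhere. Under these assumptions we prove the following, in two and three dimensions.

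1. For every active set, the normal displacement determined by the homogeneous reduced system is bounded on the contact zone by a fixed multiple of its prescribed values (Theorem 3.1).
2. The discrete normal displacement depends LIPSCHITZ continuously on the obstacle in the maximum norm, uniformly in $h$. It can be enclosed from both sides, starting from any nonnegative trial pressure (Theorem 4.1).
3. If the data are smooth and the pressure vanishes near the rim of the zone, the maximum norm errors of normal displacement and pressure are $O(h^{3/2}+\pi_h)$ and $O(h^{1/2}+\pi_h/h)$. Here $\pi_h$ is the usual pollution term of the linear RITZ projection (Theorem 4.2).

Weak discrete maximum principles for the LAPLACE equation on a fixed domain are due to SCHATZ [22] and to LEYKEKHMAN and LI [17]. Our proof is of a different kind. It starts from the classical fact that on an elastic half-space the pressure is a multiple of $(-\Delta)^{1/2}$ applied to the normal displacement, which has been used in regularity theory in [21], [23]. For that operator one has the pointwise inequality $(-\Delta)^{1/2}z^2\le 2z(-\Delta)^{1/2}z$ of A. and D. CÓRDOBA [8]. We show that, up to lower order terms, this inequality holds for the condensed finite element matrix after averaging over a fixed number of elements. We then construct a small correction of the averaged square to which the continuous maximum principle applies.

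## 1. The Discrete Contact Problem

Let $d\in\{2,3\}$ and $n=d-1$. We identify $\mathbb R^n$ with the plane $x_d=0$ and write $e_d$ for the last unit vector. The body $\Omega\subset\mathbb R^d$ is a bounded connected LIPSCHITZ polygon or polyhedron, clamped on a boundary part $\Gamma_D$ of positive measure. On $V=\{v\in H^1(\Omega)^d\mid v=0\text{ on }\Gamma_D\}$ we consider

$$a(u,v)=\int_\Omega\sigma(u):\nabla v,\qquad \sigma(u)=\mu(\nabla u+\nabla u^T)+\lambda(\operatorname{div}u)I,\qquad \mu>0,\ \lambda\ge0 .$$

By KORN's inequality $a$ is coercive on $V$. The zone of possible contact is a compact set $\Gamma_C\subset\mathbb R^n$. Put

$$\Omega_t=\{x\in\mathbb R^d\mid x_d>0,\ \operatorname{dist}(x,\Gamma_C)<t\},\qquad \Gamma_t=\{x\in\mathbb R^n\mid \operatorname{dist}(x,\Gamma_C)<t\}.$$

We make two assumptions throughout. The number 10 in them only fixes the unit of length.

**(A1)** The set $\{\operatorname{dist}(\cdot,\Gamma_C)<10\}$ does not meet $\Gamma_D$, and its intersection with $\Omega$ is $\Omega_{10}$.

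**(A2)** $V_h\subset V$ consists of the continuous piecewise affine fields on a conforming simplicial mesh. Every simplex meeting $\Omega_{10}$ has diameter at most $h$ and contains a ball of radius $\gamma h$.

Positive constants $c$, $C$, $h_0$ depend only on $\Omega,\Gamma_D,\Gamma_C,\lambda,\mu,\gamma$ unless stated otherwise. We always assume $h\le h_0$, and decrease $h_0$ finitely many times.

Let $I_t$ and $I_C$ index the nodes $x_i$ in $\Gamma_t$ and $\Gamma_C$. We denote the nodal basis functions by $\varphi_i$ and nodal interpolation by $\Pi_h$. For $i\in I_9$ the weight $m_i=\int_{\Gamma_{10}}\varphi_i$ lies between $ch^n$ and $Ch^n$.

Given $f\in V'$ and $\psi\in\mathbb R^{I_C}$, the discrete solution $u_h$ minimizes $\frac12a(v,v)-f(v)$ over all $v\in V_h$ with $v_d(x_i)\ge\psi_i$, $i\in I_C$. Equivalently, there is a discrete pressure $p_h\in\mathbb R^{I_C}$ such that

$$a(u_h,v)=f(v)+\sum_{i\in I_C}m_i\,p_{h,i}\,v_d(x_i),\quad v\in V_h, \tag{1.1a}$$

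$$\min\,(p_{h,i},\ u_{h,d}(x_i)-\psi_i)=0,\quad i\in I_C. \tag{1.1b}$$

We need two local estimates of a familiar type. The first is a CACCIOPPOLI inequality, proved by superapproximation as in [9].

**Lemma 1.1:** *Let $W$ be continuous and piecewise affine. Let $\omega$ be smooth, zero outside $\Omega_9$, with $|D^k\omega|\le CR^{-k}$ for $k\le2$. If $D$ is the union of the simplices meeting $\operatorname{supp}\omega$, then*

$$c\,\|\nabla(\omega W)\|_{L^2(\Omega)}^2\le a(W,\Pi_h(\omega^2W))+CR^{-2}\|W\|^2_{L^2(D)} .$$

**Proof:** The product rule and the symmetry of $a$ give $a(\omega W,\omega W)\le a(W,\omega^2W)+CR^{-2}\|W\|_{L^2(D)}^2$. On each simplex, $|D^2(\omega^2W)|\le C(R^{-1}|\nabla(\omega W)|+R^{-2}|W|)$. The interpolation estimate and the inverse inequality therefore yield

$$|a(W,\omega^2W-\Pi_h(\omega^2W))|\le C\|W\|_{L^2(D)}\big(R^{-1}\|\nabla(\omega W)\|_{L^2}+R^{-2}\|W\|_{L^2(D)}\big).$$

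The assertion follows from the inequalities of KORN and YOUNG. ■

Write $B(x,R)=\{y\in\Omega\mid |y-x|<R\}$ and $\|g\|_{x,R}=R^{-d/2}\|g\|_{L^2(B(x,R))}$. A continuous piecewise affine field $W$ is called

- *free* in $B(x,R)$, if $a(W,v)=0$ for all $v\in V_h$ vanishing outside $B(x,R)$;
- *sliding* in $B(x,R)$, if this holds for all such $v$ with $v_d=0$ on the plane, and $W_d=0$ at the nodes of the plane with $|x_i-x|<R$.

An *affine solution* is an affine field $\ell$ with $\sigma(\ell)e_d=0$ in the free case, and with $\sigma(\ell)e_d\parallel e_d$ and $\ell_d|_{\mathbb R^n}=0$ in the sliding case. For balls which do not meet the plane, all affine fields are admitted. Integration by parts shows that subtracting an affine solution preserves the property of being free or sliding.

The second estimate is a discrete SCHAUDER estimate in the spirit of DOLZMANN [10]. We prove it by the compactness method of [3].

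**Lemma 1.2:** *Let $x\in\bar\Omega_8$, $4h\le R\le1$, and let $W$ be free or sliding in $B(x,R)$. Then*

$$\|\nabla W\|_{L^\infty(B(x,R/2))}\le C\|\nabla W\|_{x,R}. \tag{1.2}$$

*If $x\in\mathbb R^n$, there is an affine solution $\ell$ with*

$$\|\nabla(W-\ell)\|_{L^\infty(B(x,r))}\le C(r/R)^{1/2}\|\nabla W\|_{x,R},\qquad 2h\le r\le R/2. \tag{1.3}$$

**Proof:** Consider first balls in $\Omega_9$ which are centred on the plane or do not meet it. We claim that there are $\theta\in(0,1/4)$ and $K_1$ such that for $R\ge K_1h$ some affine solution satisfies

$$\|\nabla(W-\ell)\|_{x,\theta R}\le\theta^{1/2}\|\nabla W\|_{x,R}. \tag{1.4}$$

Suppose that, for a given $\theta$, this fails along a sequence with $h/R\to0$. Rescale to the unit ball or half-ball centred at $0$, with $\|\nabla W\|_{0,1}=1$. After subtraction of an admissible constant, POINCARÉ's inequality bounds $W$ in $H^1$ on the concentric ball of radius $3/4$. A subsequence converges there to some $W_\infty$, weakly in $H^1$ and strongly in $L^2$.

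Testing with interpolants of smooth fields shows that $W_\infty$ solves the homogeneous LAMÉ system, with the traction-free or sliding condition on the plane. By linear elliptic regularity, $|D^2W_\infty|\le C$ on the ball of radius $1/2$. The first order TAYLOR polynomial $\ell$ of $W_\infty$ at $0$ is an affine solution, and eventually $\|W-\ell\|_{0,2\theta}\le C\theta^2$. Lemma 1.1 gives $\|\nabla(W-\ell)\|_{0,\theta}\le C\theta$, with $C$ independent of $\theta$. For small $\theta$ this is a contradiction, which proves (1.4).

Iterate (1.4) until the radius falls below $K_1h$. The gradients of the successive affine corrections decrease geometrically. Their sum $\ell$ therefore satisfies

$$|\nabla\ell|\le C\|\nabla W\|_{x,R},\qquad\|\nabla(W-\ell)\|_{x,r}\le C(r/R)^{1/2}\|\nabla W\|_{x,R},\quad h\le r\le R. \tag{1.5}$$

For $R<8h$, (1.2) is an inverse inequality. Otherwise let $y\in B(x,R/2)$. If $y_d\ge R/8$, apply (1.5) in $B(y,R/8)$. If $y_d<R/8$, apply it in the half-ball of radius $R/4$ around the foot of $y$, down to the radius $2\max(y_d,h)$, and then, if $y_d>h$, in $B(y,y_d)$. In all cases $\|\nabla W\|_{y,h}\le C\|\nabla W\|_{x,R}$. This gives (1.2), since $\nabla W$ is piecewise constant. Finally, (1.3) follows from (1.5) and from (1.2) for $W-\ell$ in $B(x,2r)$. ■

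## 2. The Condensed Stiffness Matrix

We eliminate all unknowns except the normal displacements at the nodes of $\Gamma_9$. Let $V_h^0=\{v\in V_h\mid v_d(x_i)=0,\ i\in I_9\}$. For $z\in\mathbb R^{I_9}$ let $Ez\in V_h$ be the field of least energy with $(Ez)_d(x_i)=z_i$, so that $a(Ez,v)=0$ for $v\in V_h^0$. Let $Z_j$ be the extension of the $j$-th unit vector and put $S_{ij}=a(Z_i,Z_j)$. The matrix $S$ is symmetric and positive definite, and

$$a(Ez,v)=\sum_{i\in I_9}(Sz)_i\,v_d(x_i),\qquad v\in V_h. \tag{2.1}$$

Functions on the plane are identified with their vectors of nodal values. We fix a smooth $\chi$, $0\le\chi\le1$, which equals $1$ on $\Omega_6$ and $0$ outside $\Omega_{13/2}$, and set

$$k_{ij}=h^{2n}(h+|x_i-x_j|)^{-d}.$$

**Lemma 2.1:** *For $j\in I_5$ there holds*

$$\|Z_j\|_{H^1(\Omega\setminus B(x_j,r))}\le Ch^n(h+r)^{-d/2},\qquad 0\le r\le1, \tag{2.2}$$

$$|\nabla Z_j(y)|\le Ch^n(h+|y-x_j|)^{-d}\ \text{ on }\Omega_8,\qquad |Z_j(y)|\le Ch^n(h+|y-x_j|)^{-n}\ \text{ on }\Omega_7, \tag{2.3}$$

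$$|S_{ij}|\le Ck_{ij}\ \text{ for } i\in I_7,\qquad |(S\chi)_j|\le Ch^n. \tag{2.4}$$

**Proof:** By minimality, $\|Z_j\|_{H^1}\le C\|\varphi_j\|_{H^1}\le Ch^{n-d/2}$. This proves (2.2) for $r\le4h$.

For $r>4h$ let $F(v)=\int(F_0\cdot v+F_1:\nabla v)$, where $F_0,F_1$ vanish on $B(x_j,r)$ and have $L^2$ norm at most 1. Let $Y\in V_h^0$ solve $a(Y,v)=F(v)$, $v\in V_h^0$. Then $\|Y\|_{H^1}\le C$, and $Y$ is sliding in $B(x_j,r)$. Take $v=Z_j-\varphi_je_d$. Since $a(Y,Z_j)=0$, (1.2) gives

$$|F(Z_j)|=|a(Y,\varphi_je_d)|\le Ch^nr^{-d/2},$$

which is (2.2).

If $|y-x_j|\ge8h$, then $Z_j$ is sliding in the ball around $y$ of radius $\frac12\min(|y-x_j|,1)$. The gradient bound then follows from (1.2) and (2.2). For the remaining $y$ it follows from (2.2) and the inverse inequality. For $y\in\Omega_7$, this bound and (2.2) show $|Z_j(y+e_d/2)|\le Ch^n$. Integrating the gradient along the segment from this point to $y$ completes the proof of (2.3).

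Finally, $S_{ij}=a(Z_j,\varphi_ie_d)$ and $(S\chi)_j=a(Z_j,(\Pi_h\chi)e_d)$ by (2.1). Hence (2.3) implies (2.4). ■

Summation of (2.3) shows, for $z$ vanishing outside $I_5$, that

$$|Ez(y)|\le C\big(1+|\log(h+y_d)|\big)\|z\|_\infty,\qquad y\in\Omega_7. \tag{2.5}$$

We now compare $S$ with the corresponding operator of the half-space. With POISSON's ratio $\nu=\lambda/(2\lambda+2\mu)$ and $\kappa=\mu/(1-\nu)$, this is

$$\mathcal Lv(x)=\kappa(-\Delta)^{1/2}v(x)=\kappa c_n\ \mathrm{p.v.}\!\int_{\mathbb R^n}\frac{v(x)-v(y)}{|x-y|^{d}}\,dy,\qquad c_n>0. \tag{2.6}$$

By a *mollifier* we mean an even, nonnegative, smooth function $\eta$ supported in the unit ball of $\mathbb R^n$, with $\int\eta=1$ and $\eta(0)>0$. We write $\eta_\rho=\rho^{-n}\eta(\cdot/\rho)$ and $\eta_\rho^x=\eta_\rho(\cdot-x)$. For $x\in\Gamma_5$ and $h\le\rho\le1$ we have $\sum_im_i\eta^x_\rho(x_i)=1+O(h/\rho)$.

The next lemma represents the consistency error of $S$ as $\mathcal L$ applied to a small function. In it $\varphi_j$ denotes the trace of the basis function on the plane.

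**Lemma 2.2:** *Let $\eta$ be a mollifier, $h\le\rho\le1$ and $j\in I_5$. There is a smooth function $\vartheta_j$ on $\mathbb R^n$ such that, with $s=\rho+|x-x_j|$,*

$$|\vartheta_j(x)|+\rho\,|\mathcal L\vartheta_j(x)|\le C(h/s)^d\log(2s/h),\qquad x\in\mathbb R^n, \tag{2.7}$$

$$\big|(S\eta_\rho^x)_j-\mathcal L(\eta_\rho*\varphi_j+\vartheta_j)(x)\big|\le Ch^n,\qquad x\in\Gamma_5. \tag{2.8}$$

*Here $C$ also depends on $\eta$.*

**Proof:** We use BOUSSINESQ's representation (cf. [14]). If $H$ is harmonic in the half-space, differentiation shows that

$$\mathcal U[H]=y_d\nabla\partial_dH+(1-2\nu)\nabla H-(3-4\nu)\,\partial_dH\,e_d \tag{2.9}$$

solves the homogeneous LAMÉ system. On the plane its normal displacement is $-2(1-\nu)\partial_dH$, and $\sigma(\mathcal U[H])e_d=-pe_d$ with the pressure $p=2\mu\,\partial_d^2H$. Let

$$H_0=-\frac{\log(|y|+y_3)}{4\pi\mu}\quad(d=3),\qquad H_0=\frac{\operatorname{Re}\,[(y_2+\mathrm iy_1)\log(y_2+\mathrm iy_1)]}{2\pi\mu}\quad(d=2).$$

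Then $2\mu\,\partial_d^2H_0$ is the POISSON kernel. With convolution in the tangential variables, put

$$H=H_0*\eta_\rho,\qquad U=\mathcal U[H],\qquad\tilde U=\mathcal U[-\kappa\,\partial_dH].$$

The field $\tilde U$ has normal displacement $\eta_\rho$ and pressure $\mathcal L\eta_\rho$. The derivatives of $H$ are harmonic and grow at most logarithmically, so $-\partial_d$ acts on them as $(-\Delta)^{1/2}$. Hence $\tilde U=\mathcal LU$, where $\mathcal L$ acts in the tangential variables. Both fields are smooth up to the plane. Since $D^2H_0$ is homogeneous of degree $-n$, scaling gives

$$|D^kU(y)|\le C_k(\rho+|y|)^{2-d-k}\ \ (k\ge1),\qquad|D^k\tilde U(y)|\le C_k(\rho+|y|)^{1-d-k}\ \ (k\ge0). \tag{2.10}$$

Define

$$\mathcal R_j(Y)=\int_\Omega\chi\,\sigma(Z_j):\nabla(\Pi_hY-Y),\qquad\vartheta_j(x)=\mathcal R_j(U(\cdot-x)).$$

By linearity and FUBINI's theorem, $\mathcal L\vartheta_j(x)=\mathcal R_j(\tilde U(\cdot-x))$. In view of (2.3) and (2.10), the left-hand side of (2.7) is at most

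$$Ch^{n+1}\int_{\mathbb R^d}(h+|y-x_j|)^{-d}(\rho+|y-x|)^{-d}\,dy\le Ch^ds^{-d}\log(2s/h).$$

For the last step one treats separately the balls of radius $s/2$ around $x_j$ and $x$ and the remaining set.

Now let $x\in\Gamma_5$ and $Y=\tilde U(\cdot-x)$. On the plane $\chi Y_d=\eta_\rho^x$, so $(S\eta^x_\rho)_j=a(Z_j,\Pi_h(\chi Y))$ by (2.1). On the simplices where $\chi$ is not identically $0$ or $1$ we have $|Y|+|\nabla Y|\le C$ and $|Z_j|+|\nabla Z_j|\le Ch^n$. Consequently

$$(S\eta_\rho^x)_j=\mathcal R_j(Y)+\int_\Omega\chi\,\sigma(Z_j):\nabla Y+O(h^n)=\mathcal R_j(Y)+a(Y,\chi Z_j)+O(h^n).$$

The normal component of $\chi Z_j$ on the plane is $\varphi_j$. GREEN's formula thus gives $a(Y,\chi Z_j)=\int\varphi_j\,\mathcal L\eta^x_\rho=\mathcal L(\eta_\rho*\varphi_j)(x)$, and (2.8) follows. ■

We cannot control the sign of $S_{ij}$ for neighbouring nodes, where it depends on the mesh, or for distant nodes, where it depends on the body. In between, the entries are negative.

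**Lemma 2.3:** *There are $K_0\ge10$ and $r_0\in(0,1/2]$ such that*

$$S_{ij}\le-c\,k_{ij}\qquad\text{for } i,j\in I_5,\quad K_0h\le|x_i-x_j|\le r_0 .$$

**Proof:** Fix any mollifier $\eta$. Put $r=|x_i-x_j|$ and $\rho=\theta r$ with $\theta\le1/8$. We shall choose $K_0$ after $\theta$, so we may assume that $\rho\ge h$ and that $\Sigma=\sum_lm_l\eta_\rho(x_l-x_i)$ lies in $[1/2,2]$.

The field $Z_j$ is sliding in $B(x_i,r/2)$. Let $\ell$ be the affine field of (1.3). Since $a(\ell,\varphi_le_d)=-\sigma_{dd}(\ell)m_l$, we obtain from (1.3) and (2.2)

$$S_{lj}/m_l=-\sigma_{dd}(\ell)+O(\theta^{1/2}h^nr^{-d}),\qquad|x_l-x_i|\le\rho .$$

Therefore $\Sigma\,S_{ij}/m_i=(S\eta_\rho^{x_i})_j+O(\theta^{1/2}h^nr^{-d})$.

The function $\eta_\rho*\varphi_j$ is nonnegative, has integral $m_j$, and is supported within distance $r/2$ of $x_j$. By (2.6), $\mathcal L(\eta_\rho*\varphi_j)(x_i)\le-c'h^nr^{-d}$ with $c'>0$ independent of $\theta$. Lemma 2.2 now yields

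$$\Sigma\,S_{ij}/m_i\le h^nr^{-d}\Big(-c'+C\theta^{1/2}+\frac{Ch}{\theta r}\log\frac{2r}h+Cr^d\Big).$$

Choose $\theta$ small, then $K_0$ large and $r_0$ small, so that the bracket is at most $-c'/2$. ■

For a vector $z$ and a weight $g\ge0$ define

$$Q(g)=-\sum_{|x_i-x_j|\le r_0}g_i\,S_{ij}(z_i-z_j)^2,\qquad D(g)=\sum_{|x_i-x_j|\le r_0}g_i\,k_{ij}(z_i-z_j)^2 .$$

For a T-monotone matrix, $Q(g)$ would be nonnegative for every weight. In our situation it is so for a suitably constructed one.

**Lemma 2.4:** *There are a mollifier $\eta$ and a number $K_2$ such that*

$$Q(\eta_\rho^x)\ge c\,D(\eta^x_\rho)\qquad\text{for all } z\in\mathbb R^{I_9},\quad x\in\Gamma_4,\quad K_2h\le\rho\le r_0/4 .$$

**Proof:** Split $D=N+F$, where $N$ contains the pairs with $|x_i-x_j|<K_0h$. For weights supported in $\Gamma_{9/2}$, Lemma 2.3 and (2.4) give

$$Q(g)\ge c_1F(g)-C_1N(g). \tag{2.11}$$

For $8K_0h\le L\le r_0/4$ let $F_L$ be the part of $F$ with $L/8\le|x_i-x_j|\le3L$. Fix an even smooth $\zeta$ supported in the unit ball, with $0\le\zeta\le1$ and $\zeta=1$ on the ball of radius $1/2$. For $x'\in\Gamma_{17/4}$ put $\zeta_i=\zeta((x_i-x')/L)$. We claim that for the weight $g_i=\zeta_i^2$ and every $\varepsilon>0$

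$$Q(g)\ge c_2N(g)-\varepsilon F(g)-C_\varepsilon F_L(g), \tag{2.12}$$

where $c_2$ does not depend on $\varepsilon$.

Let $B$ index the nodes of the plane within distance $2L$ of $x'$. Subtracting a constant from $z$ does not affect (2.12), so assume $\sum_Bz_j=0$. Put $T=L^{-1}\sum_Bm_jz_j^2$. For any $j,j'\in B$ there are at least $c|B|$ nodes $x_i$ with $|x_i-x'|\le L/2$ whose distance from both $x_j$ and $x_{j'}$ is at least $L/8$. Average the inequality $(z_j-z_{j'})^2\le2(z_i-z_j)^2+2(z_i-z_{j'})^2$ over these $i$, and use $\sum_{j,j'}(z_j-z_{j'})^2=2|B|\sum_jz_j^2$. This gives

$$T\le CF_L(g). \tag{2.13}$$

By Lemma 2.3, the pairs with $j\notin B$ contribute nonnegative terms to $Q(g)$, and we drop them. For $y_i=\zeta_iz_i$ we have

$$y_i-y_j=\zeta_i(z_i-z_j)+(\zeta_i-\zeta_j)z_j,\qquad\sum_{i,j\in B}k_{ij}(\zeta_i-\zeta_j)^2z_j^2\le CT. \tag{2.14}$$

By (2.4) and the CAUCHY-SCHWARZ inequality, it follows that

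$$Q(g)\ge-\sum_{i,j\in B}S_{ij}(y_i-y_j)^2-CT-C\sqrt{T\,D(g)} .$$

If $\zeta_i\ne0$, then $|\sum_{j\in B}S_{ij}|\le Ch^n/L$ by the two estimates (2.4). So the first term on the right is at least $2y^TSy-CT$. Differences of nearby nodal values are controlled by the gradient on the simplices between them. Together with KORN's inequality and (2.14), this shows

$$y^TSy=a(Ey,Ey)\ge c\sum_{i,j\in B,\ |x_i-x_j|<K_0h}k_{ij}(y_i-y_j)^2\ge c\,N(g)-CT .$$

Now YOUNG's inequality and (2.13) give (2.12).

Let $\hat\zeta=\zeta^2/\int\zeta^2$, and let $\eta$ be the convolution of the $J$ rescaled functions $\hat\zeta_{32^{-l}}$, $1\le l\le J$. This is a mollifier. Put $K_2=8\cdot32^JK_0$ and $L_l=32^{-l}\rho$. For each $l$, the weight $\eta_\rho^x$ is a nonnegative superposition of translates of $\zeta^2(\cdot/L_l)$. As (2.12) is linear in $g$, it holds for $g=\eta_\rho^x$ with each $L=L_l$. The ranges $[L_l/8,3L_l]$ are disjoint, so averaging over $l$ yields

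$$Q(g)\ge c_2N(g)-(\varepsilon+C_\varepsilon/J)F(g). \tag{2.15}$$

Choose $\varepsilon$ and then $J$ such that $C_1(\varepsilon+C_\varepsilon/J)\le c_1c_2/2$. Adding $c_2$ times (2.11) to $C_1$ times (2.15), we obtain $F(g)\le CQ(g)$. Then (2.15) gives $N(g)\le CQ(g)$ as well. ■

## 3. The Weak Maximum Principle

We first treat vectors supported near the contact zone. Write $\|z\|_2^2=\sum_im_iz_i^2$, and let $z^2$ be the vector of the squares $z_i^2$.

**Lemma 3.1:** *There is a constant $\tau_0>0$ such that the following holds for all $z$ vanishing outside $I_3$ and all $\beta,b\ge0$.*

(i) *If $z_i(Sz)_i\le-\tau_0m_iz_i^2$ whenever $|z_i|>\beta$, then $\|z\|_\infty\le C\beta$.*

(ii) *If $z_i(Sz)_i\le b\,m_i|z_i|$ whenever $|z_i|>\beta$, then $\|z\|_\infty\le C(\beta+b+\|z\|_2)$.*

**Proof:** We treat both cases together. Assume $z\ne0$ and, with some $\tau\ge0$,

$$z_i(Sz)_i\le m_i(b|z_i|-\tau z_i^2)\qquad\text{whenever }|z_i|>\beta. \tag{3.1}$$

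*Step 1: The corrected average of $z^2$.* Take $\eta$ from Lemma 2.4 and $\rho=Kh$, where $K\ge K_2$ will be fixed below. Define on $\mathbb R^n$

$$v=\sum_jz_j^2\ \eta_\rho*\varphi_j,\qquad\hat v=v+\sum_jz_j^2\,\vartheta_j,\qquad M=\max v .$$

We have $\int v=\|z\|_2^2$. Integrating $v$ over a ball of radius $s+2\rho$ shows that

$$\sum_{|x_j-x|\le s}m_jz_j^2\le Cs^nM,\qquad s\ge\rho,\quad x\in\mathbb R^n .$$

Summing (2.7) over dyadic annuli, and using $|\nabla\eta_\rho|\le C\rho^{-d}$, we deduce

$$|\hat v(x)-v(x)|\le CM\,\frac{\log K}{K},\qquad\Big|v(x)-\sum_jm_j\eta_\rho^x(x_j)z_j^2\Big|\le\frac{CM}K .$$

Fix $K$ so large that both right-hand sides are at most $M/8$, that $\sum_jm_j\eta_\rho^x(x_j)\le2$ on $\Gamma_5$, and that $\eta\ge\eta(0)/2$ on the ball of radius $1/K$. From now on constants may depend on $K$, and we take $h_0\le r_0/(4K)$. Evaluating $v$ at the nodes gives

$$\|z\|_\infty^2\le CM. \tag{3.2}$$

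By (2.7), $\hat v$ tends to zero at infinity. It therefore attains its maximum at some point $x^*$, and $v(x^*)\ge3M/4$. In particular $x^*\in\Gamma_4$. The weight $g=\eta_\rho^{x^*}$ satisfies

$$\sum_jm_jg_jz_j^2\ge M/2,\qquad\sum_jm_jg_j\le2. \tag{3.3}$$

Moreover, $\hat v(x^*)-\hat v(y)\ge\max(0,\,3M/4-v(y))$ for all $y$. Restricting the integral (2.6) to $|y-x^*|<t$, we obtain

$$\mathcal L\hat v(x^*)\ge\max\big(0,\ cM/t-Ct^{-d}\|z\|_2^2\big),\qquad t>0. \tag{3.4}$$

*Step 2: An upper bound for $\mathcal L\hat v(x^*)$.* Since $\chi=1$ on the support of $z$,

$$(Sz^2)_i=2z_i(Sz)_i+\sum_jS_{ij}\,\chi(x_j)(z_i-z_j)^2-z_i^2(S\chi)_i .$$

For $i\in I_5$, the last term and the terms with $|x_i-x_j|>r_0$ add up to $O(h^nM)$, by (2.4) and (3.2). Hence (2.8) and the symmetry of $S$ give

$$\mathcal L\hat v(x^*)\le\sum_ig_i(Sz^2)_i+CM\le2\sum_ig_iz_i(Sz)_i-Q(g)+CM. \tag{3.5}$$

We may assume $\|z\|_\infty>C_2\beta$ with a large constant $C_2$, since otherwise both assertions hold. By (3.2) we then have $\beta^2\le M/16$. Let $A=\{i\mid|z_i|\le\beta\}$ and $g_A=\sum_{i\in A}m_ig_i$. From (2.4) we get $|(Sz)_i|\le Cm_ih^{-1}\|z\|_\infty$, so that

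$$2\sum_{i\in A}g_iz_i(Sz)_i\le Ch^{-1}\beta\,\|z\|_\infty\,g_A .$$

On the other hand, $k_{ij}\ge c\rho^{-1}m_im_jg_j$ for $i,j$ in the support of $g$, and $(z_i-z_j)^2\ge z_j^2/2-\beta^2$ for $i\in A$. By Lemma 2.4 and (3.3),

$$Q(g)\ge c\rho^{-1}g_A\,(M/4-2\beta^2)\ge c\,h^{-1}\|z\|_\infty^2\,g_A .$$

For large $C_2$, the contribution of $A$ to (3.5) is therefore absorbed by $Q(g)$. For the other indices we use (3.1) and $\sum_{i\notin A}m_ig_iz_i^2\ge M/4$. This yields

$$\mathcal L\hat v(x^*)+\tau M/2\le C_3M+4b\|z\|_\infty, \tag{3.6}$$

where $C_2$ and $C_3$ do not depend on $\tau$.

*Step 3: Conclusion.* In case (i) put $\tau_0=4C_3$. Then (3.6) with $b=0$ contradicts (3.4), so $\|z\|_\infty\le C_2\beta$. In case (ii) choose $t$ in (3.4) with $c/t=2C_3$. Then $C_3M\le C\|z\|_2^2+4b\|z\|_\infty$, and (3.2) gives the assertion. ■

We can now prove the main result.

**Theorem 3.1:** *Assume* (A1), (A2) *and $h\le h_0$. Let $w\in V_h$, $r\in\mathbb R^{I_C}$ and $\beta\ge0$ satisfy*

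$$a(w,v)=\sum_{i\in I_C}m_i\,r_i\,v_d(x_i),\qquad v\in V_h, \tag{3.7a}$$

$$r_i\,w_d(x_i)\le0\quad\text{for all } i\in I_C\text{ with }|w_d(x_i)|>\beta. \tag{3.7b}$$

*Then*

$$\|w_d\|_{L^\infty(\Gamma_1)}\le C\beta,\qquad\|r\|_\infty\le C\beta/h,\qquad\|w\|_{L^\infty(\Omega_1)}\le C\beta\,|\log h| .$$

*The constants $C$ and $h_0$ depend only on $\Omega,\Gamma_D,\Gamma_C,\lambda,\mu,\gamma$.*

**Proof:** If $\beta=0$, then $a(w,w)\le0$ and everything vanishes. So let $\beta=1$. Put $z^*_i=w_d(x_i)$ for $i\in I_9$. Then $w=Ez^*$, and $(Sz^*)_i$ equals $m_ir_i$ on $I_C$ and $0$ elsewhere.

Let $\Lambda=\{i\in I_C\mid|z_i^*|\le1\}$. Set $t_i=-r_i/z_i^*\ge0$ for $i\in I_C\setminus\Lambda$, and $t_i=0$ for all other $i$. With

$$\tilde a(u,v)=a(u,v)+\sum_im_it_i\,u_d(x_i)v_d(x_i),$$

we have $\tilde a(w,v)=0$ for all $v\in V_h$ whose normal component vanishes at the nodes of $\Lambda$.

*Step 1: A bound in weak norms.* Let $z^0$ agree with $z^*$ on $\Lambda$, vanish outside $I_3$, and solve the positive definite system

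$$(Sz^0)_i+m_i(t_i+\tau_0)z_i^0=0,\qquad i\in I_3\setminus\Lambda .$$

Lemma 3.1 (i) gives $\|z^0\|_\infty\le C$. By (2.5), $W=Ez^0$ satisfies $\|W\|_{L^2(\Omega_7)}\le C$.

Let $\omega$ be a cut-off function which equals $1$ on $\Omega_{9/4}\setminus\Omega_{3/4}$ and vanishes outside $\Omega_{5/2}\setminus\Omega_{1/2}$. By (2.1),

$$a(W,\Pi_h(\omega^2W))=-\tau_0\sum_im_i\,\omega(x_i)^2(z^0_i)^2\le0 .$$

Lemma 1.1 therefore gives $\|W\|_{H^1(\Omega_{9/4}\setminus\Omega_{3/4})}\le C$.

Let $\chi_1$ be a cut-off function which equals $1$ on $\Omega_1$ and $0$ outside $\Omega_2$. Put $w'=w-\Pi_h(\chi_1W)$. Its normal component vanishes at the nodes of $\Lambda$, so

$$a(w',w')\le\tilde a(w',w')=-\tilde a(\Pi_h(\chi_1W),w')\le-\tilde a(W,\Pi_h(\chi_1w'))+C\|w'\|_{H^1}.$$

In the last step the two forms differ only on simplices where $\chi_1$ is not constant, and there $W$ is bounded in $H^1$. By the definition of $z^0$ and the trace theorem,

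$$-\tilde a(W,\Pi_h(\chi_1w'))=\tau_0\sum_im_i\,z_i^0\,\chi_1(x_i)\,w'_d(x_i)\le C\|w'\|_{H^1}.$$

Thus $\|w'\|_{H^1}\le C$, and consequently

$$\|w\|_{H^1(\Omega\setminus\Omega_1)}+\|z^*\|_2\le C. \tag{3.8}$$

*Step 2: The pointwise bounds.* The field $w$ is free in balls which avoid $\Omega_1$. Hence (1.2) and (3.8) give $|z_i^*|\le C$ for $i\in I_3\setminus I_2$.

Let $\chi_2$, $0\le\chi_2\le1$, be a cut-off function which equals $1$ on $\Omega_{5/2}$ and $0$ outside $\Omega_3$. Split $z^*=z+z'$ with $z=\chi_2z^*$. The field $w''=\Pi_h((1-\chi_2)w)$ has the normal nodal values $z'$, and $\|w''\|_{H^1}\le C$ by (3.8). For $i\in I_2$ it vanishes on $B(x_i,1/4)$. So (2.1) and (2.2) give

$$|(Sz')_i|=|a(Z_i,w'')|\le Cm_i,\qquad i\in I_2. \tag{3.9}$$

For $i\in I_2\setminus\Lambda$ it follows that $z_i(Sz)_i\le Cm_i|z_i|$. At all other nodes $|z_i|\le C$. Lemma 3.1 (ii) and (3.8) now yield $\|z\|_\infty\le C$, which proves the first assertion.

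The second follows from $m_ir_i=(Sz)_i+(Sz')_i$, (2.4) and (3.9). For the third, write $w=Ez+Ez'$. The first term is estimated by (2.5). The second has at most the energy of $w''$ and is sliding in $B(x,1)$ for every $x\in\Omega_1$. By (1.2) it is bounded on $\Omega_1$. ■

**Remark 3.1:** A step of either scheme in [12] prescribes the solution on an active set and solves the equations at the remaining indices. For the contact problem, let $w$ be the difference of two such solutions with the same load and the same active set $\Lambda\subseteq I_C$. Then (3.7) holds with $\beta=\max_{i\in\Lambda}|w_d(x_i)|$. Thus all $2^{|I_C|}$ reduced systems are stable in the maximum norm of the normal displacement, with one constant. For a T-monotone matrix with nonnegative row sums the corresponding constant is $1$.

## 4. Two-Sided Approximations

Let $q\in\mathbb R^{I_C}$, $q\ge0$, be any trial pressure, for instance the positive part of the pressure belonging to an active set iterate. Let $v^q\in V_h$ solve the linear problem (1.1a) with $q$ in place of $p_h$. Let $\varepsilon(q)$ be the least $\varepsilon\ge0$ such that

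$$v^q_d(x_i)\ge\psi_i-\varepsilon\quad\text{for all } i\in I_C,\qquad v_d^q(x_i)\le\psi_i+\varepsilon\quad\text{whenever } q_i>0. \tag{4.1}$$

**Theorem 4.1:** *Assume* (A1), (A2) *and $h\le h_0$. For all $f$, $\psi$ and $q\ge0$, the solution of* (1.1) *satisfies*

$$v_d^q-C\varepsilon(q)\le u_{h,d}\le v_d^q+C\varepsilon(q)\quad\text{on }\Gamma_1,$$

$$\|p_h-q\|_\infty\le C\varepsilon(q)/h,\qquad\|u_h-v^q\|_{L^\infty(\Omega_1)}\le C\varepsilon(q)\,|\log h|,$$

*with the constant of Theorem 3.1. In particular, the solutions $u_h,\tilde u_h$ for two obstacles $\psi,\tilde\psi$ and the same load satisfy*

$$\|u_{h,d}-\tilde u_{h,d}\|_{L^\infty(\Gamma_1)}\le C\|\psi-\tilde\psi\|_\infty .$$

**Proof:** The pair $w=v^q-u_h$, $r=q-p_h$ satisfies (3.7a). Let $\beta=\varepsilon(q)$. If $w_d(x_i)>\beta$, then $v_d^q(x_i)>\psi_i+\beta$, so $q_i=0$ and $r_i\le0$. If $w_d(x_i)<-\beta$, then $u_{h,d}(x_i)>\psi_i$, so $p_{h,i}=0$ and $r_i\ge0$. Hence (3.7b) holds and Theorem 3.1 applies. For the last assertion let $q$ be the pressure of $\tilde u_h$. Then $\varepsilon(q)\le\|\psi-\tilde\psi\|_\infty$. ■

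We turn to the continuous problem. Its solution $u$ minimizes $\frac12a(v,v)-f(v)$ over all $v\in V$ with $v_d\ge\psi$ a.e. on $\Gamma_C$. It satisfies

$$a(u,v)=f(v)+\langle p,v_d\rangle,\qquad v\in V, \tag{4.2}$$

where the contact pressure $p\in H^{-1/2}(\mathbb R^n)$ is nonnegative and supported in $\Gamma_C$, and $\langle p,u_d-\psi\rangle=0$. In (1.1) we take $\psi_i=\psi(x_i)$. For the rest of this section we assume:

**(A3)** The obstacle $\psi$ is smooth. The load consists of an $L^2$ body force which is smooth on $\bar\Omega_{10}$ and an $L^2$ surface force which vanishes on $\Gamma_{10}$. The set $\Gamma_C$ is the closure of its relative interior, and this interior contains the support of $p$.

The constants $C$ and $h_0$ may now depend on the data as well.

The optimal regularity of $u$ is known, see ANDERSSON [1] and RÜLAND and SHI [21]. We recall the reduction to the scalar case from [21], [23], since it gives the form we need.

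**Lemma 4.1:** *We have $p\in C^{1/2}(\mathbb R^n)$, $u\in C^{1,1/2}(\bar\Omega_8)$ and $|D^2u(y)|\le Cy_d^{-1/2}$ on $\Omega_8$.*

**Proof:** Let $H=H_0*p$. The field $u-\mathcal U[H]$ solves the LAMÉ system in $\Omega_{10}$ with a smooth body force and zero traction on $\Gamma_{10}$. It is therefore smooth on $\bar\Omega_9$. The harmonic function $\Phi=-2(1-\nu)\partial_dH$ thus differs from $u_d$ on $\Gamma_9$ by a smooth function, and $-\kappa\,\partial_d\Phi=p$ on the plane.

Hence, near $\operatorname{supp}p$, the function $\Phi$ solves the thin obstacle problem for the Laplacian with a smooth obstacle. Solutions of that problem are locally $C^{1,1/2}$ up to the plane [2], [5]. So $p\in C^{1/2}$.

The second derivatives of $H$ are POISSON integrals of multiples of $p$ and of its first and second order RIESZ transforms, all of which are $C^{1/2}$. Therefore $|D^3H|+y_d|D^4H|\le Cy_d^{-1/2}$. By (2.9) this gives the bound for $D^2u$ on $\Omega_9$, and by integration the HÖLDER continuity of $\nabla u$. ■

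Let $R_hu\in V_h$ be the unconstrained RITZ projection, defined by $a(u-R_hu,v)=0$ for $v\in V_h$. The influence of the mesh far from the contact zone is measured by

$$\pi_h=\|u-R_hu\|_{L^2(\Omega)}+h\,|\log h|\,\|u-R_hu\|_{H^1(\Omega)} .$$

**Lemma 4.2:** *We have $\|u-R_hu\|_{L^\infty(\Omega_1)}\le C(h^{3/2}+\pi_h)$.*

**Proof:** Put $X=u-R_hu$ and fix $x\in\Omega_1$. By Lemma 4.1, the interpolation error $\xi=u-\Pi_hu$ satisfies $|\nabla\xi(y)|\le Ch(h+y_d)^{-1/2}$ on $\Omega_7$. Hence $\|\nabla\xi\|_{x,r}\le Ch^{3/4}r^{-1/4}$ for $h\le r\le1$. We claim that

$$\|\nabla X\|_{x,r}\le C\big(h^{3/4}r^{-1/4}+\|X\|_{H^1}\big),\qquad h\le r\le1. \tag{4.3}$$

It suffices to consider $r=2^{-l}$, $l\ge1$. Let $A_r=B(x,r)$ and $A_s=B(x,s)\setminus B(x,s/2)$ for $s=2r,4r,\dots,1$. Define $Y_s\in V_h$ by

$$a(Y_s,v)=\int_{A_s}\sigma(\xi):\nabla v,\qquad v\in V_h .$$

Then $\|\nabla Y_s\|_{L^2(\Omega)}\le Cs^{d/2}\|\nabla\xi\|_{x,s}$. It follows that $\|\nabla Y_s\|_{x,r}\le C\|\nabla\xi\|_{x,s}$. This is immediate for $s<8r$, and otherwise follows from (1.2), because $Y_s$ is free in $B(x,s/2)$. The field $R_hu-\Pi_hu-\sum_sY_s$ is free in $B(x,1)$. By (1.2) its gradient on $B(x,1/2)$ is at most $C(\|X\|_{H^1}+\|\nabla\xi\|_{x,1})$. Summation over $s$ proves (4.3).

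Let $G$ be the displacement of the traction-free half-space under a unit force $b$ at $x$ (MELAN [18], MINDLIN [19]). It satisfies $|D^kG(y)|\le C_k|y-x|^{2-d-k}$ for $k\ge1$. Normalize it by $G(x+e_d/2)=0$. Let $\omega$ be a cut-off function which equals $1$ on $B(x,1/4)$ and $0$ outside $B(x,1/2)$.

On the plane, $t=\sigma(\omega G)e_d$ is smooth with bounded derivatives. We cancel this traction by adding to $\omega G$ the field

$$-y_d\,\omega_0(y_d)\operatorname{diag}(\mu,\dots,\mu,\lambda+2\mu)^{-1}\,t(y_1,\dots,y_n),$$

where $\omega_0$ is smooth, equals $1$ near $0$ and vanishes beyond $1/8$. The sum $G'$ is supported in $B(x,3/4)$ and obeys the same derivative bounds as $G$. GREEN's formula gives

$$|b\cdot X(x)-a(X,G')|\le C\|X\|_{L^2(\Omega)} .$$

Let $G_h\in V_h$ interpolate $G'$, except that it takes the value $G'(x+2he_d)$ at the nodes within distance $2h$ of $x$. Then

$$\int_{B(x,4h)}|\nabla(G'-G_h)|\le Ch,\qquad|\nabla(G'-G_h)(y)|\le Ch|y-x|^{-d}\quad\text{for }|y-x|\ge4h .$$

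On $B(x,4h)$ the inverse inequality gives $|\nabla X|\le C(\|\nabla X\|_{x,5h}+h^{1/2})$. Since $a(X,G_h)=0$, summation over dyadic annuli and (4.3) yield

$$|a(X,G')|\le Ch^{3/2}+Ch\sum_{h\le2^{-l}\le1}\|\nabla X\|_{x,2^{-l}}\le C\big(h^{3/2}+h|\log h|\,\|X\|_{H^1}\big).$$

As $b$ is an arbitrary unit vector, the lemma follows. ■

We now pass from stability to an error estimate, a route which CHRISTOF [6] has taken for the scalar obstacle problem with a T-monotone matrix.

**Theorem 4.2:** *Assume* (A1)–(A3) *and $h\le h_0$, and put $\varepsilon_h=h^{3/2}+\pi_h$. Then*

$$\|u_d-u_{h,d}\|_{L^\infty(\Gamma_1)}\le C\varepsilon_h, \tag{4.4a}$$

$$\max_{i\in I_C}|p(x_i)-p_{h,i}|\le C\varepsilon_h/h, \tag{4.4b}$$

$$\|u-u_h\|_{L^\infty(\Omega_1)}\le C\varepsilon_h\,|\log h|. \tag{4.4c}$$

*Consequently, the nodes of $\Gamma_C$ at which the exact solution is in contact are enclosed from both sides:*

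$$\{i\mid p_{h,i}>C\varepsilon_h/h\}\ \subseteq\ \{i\mid u_d(x_i)=\psi(x_i)\}\ \subseteq\ \{i\mid u_{h,d}(x_i)-\psi(x_i)\le C\varepsilon_h\}. \tag{4.5}$$

**Proof:** Put $q_i=m_i^{-1}\int p\,\varphi_i\ge0$. For small $h$, (A3) implies that $q_i=0$ unless $i\in I_C$. By (4.2) we then have $v^q=R_hu$.

If $q_i>0$, there is a point within distance $h$ of $x_i$ at which $p>0$. At that point the nonnegative function $u_d-\psi$ vanishes, and so does its tangential gradient, because the point is interior to $\Gamma_C$. Lemma 4.1 gives $u_d(x_i)-\psi(x_i)\le Ch^{3/2}$. Together with $u_d\ge\psi$ on $\Gamma_C$ and Lemma 4.2, this shows $\varepsilon(q)\le C\varepsilon_h$.

The estimates (4.4) now follow from Theorem 4.1, Lemma 4.2 and $|q_i-p(x_i)|\le Ch^{1/2}$. Since $p(x_i)>0$ implies contact at $x_i$, (4.5) follows from (4.4a) and (4.4b). ■

**Remark 4.1:** (i) Suppose that $V_h$ approximates in $H^1$, with error $O(h^{3/4})$, both $u$ and all solutions of the linear problem with body forces of $L^2$ norm 1. The AUBIN-NITSCHE argument then gives $\pi_h=O(h^{3/2})$. In this case the three errors in (4.4) are

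$$O(h^{3/2}),\qquad O(h^{1/2}),\qquad O(h^{3/2}|\log h|).$$

The hypothesis holds on shape-regular meshes of size $h$ if $u$ and the linear problem are $H^{7/4}$-regular. Stronger edge and corner singularities call for local refinement, which (A2) permits away from the contact zone.

(ii) The order $3/2$ cannot be improved in general. Where the gap opens like the power $3/2$ of the distance from the contact set, as in HERTZ contact, no piecewise affine function on a mesh satisfying (A2) approximates it to a higher order.

## 5. Conclusion

For frictionless contact of a homogeneous isotropic body within a flat face, Theorem 3.1 takes over the role which T-monotonicity plays for pointwise inclusions in [12]. It gives mesh-independent two-sided bounds for the discrete normal displacement. Under (A3) it also gives maximum norm error estimates for displacement and pressure, and inner and outer approximations of the contact set, without any hypothesis on the regularity of the free boundary. We have not computed the constants, and we do not assert monotone convergence of the active set iterates. Curved contact surfaces, contact up to an edge of the body, anisotropic materials and friction are not covered.
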